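# Steepest descent with relaxation beyond the optimum design: an exact rate and a threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider steepest descent with a fixed relaxation coefficient $\varepsilon$ for a quadratic function on $\mathbb R^d$ whose Hessian has extreme eigenvalues $0<m<M$. Haycroft, Pronzato, Wynn and Zhigljavsky found the asymptotic rate for almost all starting points when $\varepsilon<\varepsilon_0=4mM/(m+M)^2$ or $\varepsilon>1$. There it is never better than the worst-case rate $R_{\max}$ of steepest descent. We extend their theorem into the remaining range, in every dimension. If $M/m\ge 3+2\sqrt2$ and $\varepsilon_0\le\varepsilon\le5\varepsilon_0/4$, the rate equals $1-\varepsilon$ for almost all starting points. For smaller $M/m$ this holds on an explicit, possibly shorter, interval. If $M/m$ exceeds an absolute constant, we determine the largest open interval $(\varepsilon_0,\varepsilon_*)$ throughout which almost all starting points improve on $R_{\max}$. In that case there are also uncountably many $\varepsilon$ just above $\varepsilon_*$ for which the asymptotic rate exists for almost no starting point.

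## 1.1 Introduction

Akaike (1959) analysed steepest descent as a transformation of probability measures on the spectrum of the Hessian. Pronzato *et al.* (2000, 2006) developed this approach, and Haycroft *et al.* (2009) linked it to optimum design and applied it to the relaxed algorithm. For $f(x)=\frac12(Ax,x)-(x,w)$ with $A$ positive definite, that algorithm is $x_{k+1}=x_k-\gamma_kg_k$, where $g_k=Ax_k-w$. In terms of gradients,

$$g_{k+1}=g_k-\gamma_kAg_k,\qquad \gamma_k=\varepsilon\,\frac{(g_k,g_k)}{(Ag_k,g_k)}.\tag{1.1}$$

Put $v_k=\|g_{k+1}\|^2/\|g_k\|^2$ and $R_k=(v_0\cdots v_{k-1})^{1/k}$. The asymptotic rate is $R=\lim R_k$, if the limit exists. With $m<M$ the extreme eigenvalues of $A$, write

$$\varrho=\frac Mm,\qquad \omega=\frac{M-m}{M+m},\qquad R_{\max}=\omega^2,\qquad \varepsilon_0=1-\omega^2 .$$

Theorem 1 of Haycroft *et al.* (2009) covers $0<\varepsilon<\varepsilon_0$ and $\varepsilon>1$. For almost all $x_0$, the measures then converge to an optimum design $\xi^*$ and $R\ge R_{\max}$. The faster convergence seen in their computations occurs between $\varepsilon_0$ and $1$, where their criterion is not monotone.

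For $d=2$, periodic attractors, period doubling and improved rates in this range are described in Pronzato *et al.* (2000, Chap. 7). The evidence given there for $d>2$ is numerical; see Pronzato *et al.* (2006, Remark 3), and also van den Doel and Ascher (2012). Raydan and Svaiter (2002) prove convergence for $0<\varepsilon<2$. MacDonald *et al.* (2024) obtain the factor $1-\varepsilon(2-\varepsilon)\varepsilon_0$, which is never below $R_{\max}$. Chehab *et al.* (2026) observe that the gradients concentrate on extreme modes and analyse this in a simplified setting. We know of no earlier proof that a fixed $\varepsilon<1$ improves on $R_{\max}$ for almost all starting points in arbitrary dimension.

Table 1.1 lists our main results. Each holds for every $d\ge2$, all intermediate eigenvalues and almost all $x_0$. Here $\varrho_0$ is an absolute constant, and $\varepsilon_*$ depends only on $\varrho$ and lies between $1.40\,\varepsilon_0$ and $1.42\,\varepsilon_0$.

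| Condition number | Relaxation coefficient | Conclusion |
|---|---|---|
| $\varrho>1$ | $\varepsilon_0\le\varepsilon\le9\varepsilon_0/8$ and $\varepsilon<2\varepsilon_0/(1+\varepsilon_0)$ | $R=1-\varepsilon$ |
| $\varrho\ge3+2\sqrt2$ | $\varepsilon_0\le\varepsilon\le5\varepsilon_0/4$ | $R=1-\varepsilon$ |
| $\varrho\ge\varrho_0$ | $\varepsilon_0<\varepsilon<\varepsilon_*$ | $\limsup R_k<R_{\max}$ |
| $\varrho\ge\varrho_0$ | uncountably many $\varepsilon$ in each $(\varepsilon_*,\varepsilon')$ | $\liminf R_k<\limsup R_k=R_{\max}$ |

**Table 1.1.** Consequences of Theorems 1 and 2

The last row shows that no formula for $R$ valid for almost all $x_0$ can cover the whole of $(\varepsilon_0,1)$. We do not determine the rates in the rest of that interval, and we do not compute $\varrho_0$.

The proofs replace monotonicity of the criterion by a bound on how far it can fall (Sect. 1.3). This forces the measures onto $\{m,M\}$ (Sect. 1.4), and almost-everywhere statements can then be lifted from dimension two (Sect. 1.5).

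## 1.2 Renormalized version of the relaxed algorithm

From now on $\varepsilon_0\le\varepsilon<1$ and $\delta=1-\varepsilon$. Equal eigenvalues can be merged, so we take $m=\lambda_1<\dots<\lambda_d=M$. We scale $A$ so that $m=1-\omega$ and $M=1+\omega$. Then $mM=\varepsilon_0$ and $m<\varepsilon$. Write $\lambda_i=1+\omega t_i$ and

$$\tau=\min_{1<i<d}|t_i|\quad(\tau=1\text{ if }d=2),\qquad W=\tfrac12\,\omega^2(1+\tau^2).$$

A gradient $g$ defines the design $\xi$ with mass $p_i=g_{(i)}^2/\|g\|^2$ at $\lambda_i$, where $g_{(i)}$ is its $i$th eigencomponent. Let $\mu_1,\mu_2$ be the first two moments of $\xi$, and put

$$\beta=1/\gamma=\mu_1/\varepsilon,\qquad \zeta=\beta-1 .$$

With primes denoting the next iterate, (1.1) becomes

$$p_i'=\frac{(\lambda_i-\beta)^2}{V}\,p_i,\qquad V=\sum_j(\lambda_j-\beta)^2p_j\ge\delta^2\beta^2,\qquad v=\frac V{\beta^2}.\tag{1.2}$$

A property of the designs holds for almost all $x_0$ if it holds for almost all initial weights in the simplex. We call $x_0$ *regular* if all weights are positive at all iterations. The next lemma uses standard arguments; compare Yu (2023) for $\varepsilon=1$.

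**Lemma 1.** *(i) Preimages of null sets under (1.2) are null. In particular, almost all starting points are regular.*

*(ii) If a cycle of (1.2) has a multiplier of modulus greater than one, almost no starting point converges to it.*

*Proof.* A preimage of an interior point $p'$ has $p_i\propto p_i'/(\lambda_i-\beta)^2$, where
$$\sum_ip_i'\,\frac{\lambda_i-\varepsilon\beta}{(\lambda_i-\beta)^2}=0.$$
The left-hand side has a double pole at each $\lambda_i$, so there are finitely many solutions $\beta$. The Jacobian of the rational map (1.2) is therefore not identically zero, and the map is a local diffeomorphism outside a null set. This gives (i).

Near a point of the cycle in (ii), the return map preserves and expands a cone around the unstable subspace. The difference of two orbits that both remain nearby cannot lie in this cone. Such orbits therefore start on a Lipschitz graph of positive codimension, and (i) applies. ∎

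## 1.3 The optimality criterion cannot fall far

The criterion of Haycroft *et al.* (2009) is $\Phi=\varepsilon\mu_2-\mu_1^2$. Put

$$\Psi=\Phi/\varepsilon^2,\qquad h=\sqrt{1-\varepsilon_0/\varepsilon}\in[0,\omega).$$

If $\mathrm E$ denotes expectation under $\xi$, then

$$a^2:=h^2-\Psi=\zeta^2+\varepsilon^{-1}\,\mathrm E[(M-\lambda)(\lambda-m)].\tag{1.3}$$

Taking $a\ge0$, we have $a\ge|\zeta|$, with equality for designs on $\{m,M\}$. The quantity $a$ vanishes only at $\xi^*$. The point mass at $m$ has $\Psi<0$ and $\zeta<0$, so $m/\varepsilon-1<-h$. Every $\zeta\in[-h,h]$ is therefore attained by a non-degenerate design on $\{m,M\}$.

The following inequality is a quantitative form of the variance argument of Haycroft *et al.* (2009).

**Lemma 2.** *For a non-degenerate design,*

$$a'^2\le a^2+Q(\zeta'-\zeta)^2,\qquad Q=\frac{\delta\Psi}{\Psi+\delta\beta^2}<1,\tag{1.4}$$

*with equality for two-point designs.*

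*Proof.* Let $q(\lambda)=(\lambda-\beta)^2$. Direct calculation gives

$$\operatorname{var}\lambda=\varepsilon(\Psi+\delta\beta^2)>0,\qquad V=\varepsilon\Psi+\delta\beta^2,\tag{1.5}$$

so $1-Q=\varepsilon V/\operatorname{var}\lambda>0$. By (1.2),
$$\varepsilon(\zeta'-\zeta)=\frac{\operatorname{cov}(\lambda,q)}V,\qquad \mu_2'-\mu_2-2\beta(\mu_1'-\mu_1)=\frac{\operatorname{var}q}V .$$
Since $\Psi=\mu_2/\varepsilon-\beta^2$, it follows that

$$\Psi'-\Psi=\frac{\operatorname{var}q}{\varepsilon V}-(\zeta'-\zeta)^2.\tag{1.6}$$

By the Cauchy–Schwarz inequality, the first term on the right is at least $(1-Q)(\zeta'-\zeta)^2$. Equality holds on two points. ∎

On $\{m,M\}$ we have $\zeta'\ne\zeta$ unless $\zeta=0$ or the design is degenerate. The equality case therefore gives $\zeta'=-\zeta(1+Q)/(1-Q)=S(\zeta)$, where

$$S(\zeta)=-\zeta\left[1+\frac{2\delta(h^2-\zeta^2)}{\varepsilon(h^2-\zeta^2)+\delta(1+\zeta)^2}\right].\tag{1.7}$$

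Define
$$Z=\max_{0\le x\le h}S(-x)\ge h.$$
This two-dimensional quantity controls the algorithm in every dimension.

**Lemma 3.** *For a non-degenerate design, $a'\le\max(a,Z)$. For every regular starting point, $\limsup a_k\le Z$.*

*Proof.* If $\Psi\le0$, then $Q\le0$ and $a'\le a$. If $\Psi>0$, then $a<h<1$ and $\beta\ge1-a$. Hence
$$0<Q\le Q_a:=\frac{\delta\Psi}{\Psi+\delta(1-a)^2}<1 .$$
Now (1.4) gives $a'^2-a^2\le Q_a(a'+a)^2$, and so
$$a'\le a\,\frac{1+Q_a}{1-Q_a}=S(-a)\le Z .$$

Suppose the second assertion fails. Then $a_k$ decreases to a limit greater than $Z$. Thus $\Psi_k$ is negative and bounded away from zero, and so is $Q_k\le\Psi_k/\beta_k^2$. By (1.4), $\zeta_{k+1}-\zeta_k\to0$. By (1.6), $\operatorname{var}q\to0$ along the sequence.

Every limiting design is therefore a point mass, or a two-point design with $\beta$ at the midpoint of its support. So $\beta_k$ has finitely many limit points. Its increments tend to zero, so it converges, say to $\beta_\infty$. Each possibility leads to a contradiction through (1.2).

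- If $\beta_\infty>1$, then $p_1\to1$, whence $\beta_\infty=m/\varepsilon<1$.
- If $\beta_\infty<1$, then $p_d\to1$, whence $\beta_\infty=M/\varepsilon>1$.
- If $\beta_\infty=1$, the intermediate weights tend to zero, and $a_k\to0$ by (1.3). ∎

## 1.4 Attraction to two-point designs

Set
$$y=\frac{M-\beta}{\beta-m}=\frac{\omega-\zeta}{\omega+\zeta},\qquad u_i=\frac{\lambda_i-m}{M-m},\qquad r=\frac{p_d}{p_1}.$$
For $1<i<d$ and $\theta_i\in[0,1]$, let $z_i=p_i/(p_1^{1-\theta_i}p_d^{\theta_i})$, so that $z_i\ge p_i$. In these coordinates (1.2) reads

$$r'=y^2r,\qquad z_i'=\frac{(1-u_i-u_iy)^2}{|y|^{2\theta_i}}\,z_i .\tag{1.8}$$

If $Z<\omega$, the values of $y$ with $|\zeta|\le Z$ and $\beta\ge m/\varepsilon$ form a compact interval $\mathcal Y\subset(0,\infty)$. We shall use the following condition.

**(A)** *$Z<\omega$, and the $\theta_i$ can be chosen so that $|1-u_i-u_iy|<y^{\theta_i}$ for all $y\in\mathcal Y$ and $1<i<d$.*

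**Lemma 4.** *Condition (A) holds if (i) $Z^2<W$, or (ii) $Z<\omega$ and $\mathcal Y\subset[0.16,5]$.*

*Proof.* Drop the index $i$, and let $\mathcal Y\subset[y_-,y_+]$. For $\theta\in[0,1]$, the function $(1-u-uy)/y^\theta$ is decreasing. It therefore suffices to have
$$P:=1-u-uy_-<y_-^\theta,\qquad N:=uy_+-1+u<y_+^\theta .$$
Always $P<1$ and $N<y_+$. If $N<1$, take $\theta=0$. Otherwise $N=y_+^{\theta_0}$ for some $\theta_0\in[0,1)$. It is then enough to show that $P<y_-^{\theta_0}$, since a slightly larger $\theta$ satisfies both inequalities.

In case (i), put $b=Z/\omega<1$ and $y_+=1/y_-=(1+b)/(1-b)$. The required inequality is $NP=(b^2-t^2)/(1-b^2)<1$. It follows from $Z^2<W$.

In case (ii), take $y_-=0.16$ and $y_+=5$. Then $u=(1+5^{\theta_0})/6$, and we need
$$6\,(0.16)^{\theta_0}+1.16\cdot5^{\theta_0}>4.84 .$$
The left-hand side is convex in $\theta_0$. At $1/2$ it exceeds $4.99$ and has slope of modulus less than $0.23$. Hence it exceeds $4.87$ on $[0,1]$. ∎

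For designs on $\{m,M\}$, the update is

$$T(r)=r\,y(r)^2,\qquad y(r)=\frac{\varepsilon M-m-\delta Mr}{\delta m+(M-\varepsilon m)r}.\tag{1.9}$$

This is the map $S$ in the coordinate $r$, which increases with $\zeta$. Let $\bar r$ be the zero of $y(r)$, corresponding to $\zeta=\omega$. Let $r^*$ be the fixed point with $y=1$, corresponding to $\xi^*$. By (1.7), its multiplier is

$$S'(0)=-1-2\delta h^2/\omega^2.\tag{1.10}$$

We record three properties of $T$, assuming $Z<\omega$.

*It is unimodal on $[0,\bar r]$.* By Lemma 3, $T$ maps this interval into $[0,\bar r)$. Also $T(0)=T(\bar r)=0$, $T'(0)>1$, and $T(r)>r$ on $(0,r^*)$. The equation $y+2r\,dy/dr=0$ reduces to a quadratic with one negative root and one positive root $c$. By (1.10), $c<r^*$.

*It has negative Schwarzian derivative.* This follows by a classical argument. The four critical points of the cubic rational map $T$ are these two roots, $\bar r$ and the double pole. All are real. A real local inverse $\varphi$ therefore continues analytically to the upper half-plane, where it takes no real value. So $\varphi$ or $-\varphi$ is a Pick function, and it is not a Möbius map. Its Nevanlinna representation and the Cauchy–Schwarz inequality give $2\varphi'\varphi'''>3\varphi''^2$. Thus $\varphi$ has positive Schwarzian derivative, and $T$ has negative Schwarzian derivative.

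*It maps the interval*
$$I=[T^2(c),T(c)]\cap\{r:|\zeta|\le Z\}$$
*into itself.* For the first set, points below $r^*$ move up, and $T$ decreases on $[r^*,T(c)]$. For the second, use Lemma 3.

**Lemma 5.** *Assume (A), and let $x_0$ be regular. Then $z_k\to0$ geometrically. The set $\Omega$ of limit points of $r_k$ satisfies $T(\Omega)=\Omega\subset I$. Moreover, for some $k_0$,*

$$\log R_k=\log R_{\max}-\frac1k\sum_{j=k_0}^{k-1}D(y_j)+O(1/k),\tag{1.11}$$

*where*
$$D(y)=2\log\frac{M+my}{M+m}-\frac{2m}{M+m}\log y .$$
*The function $D$ vanishes at $1$, decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$.*

*Proof.* By Lemma 3, $y_k$ approaches $\mathcal Y$. Choose $\chi<1$ larger than all the factors multiplying the $z_i$ in (1.8) for $y\in\mathcal Y$. Then $z_k=O(\chi^k)$.

Eventually $y_k>0$, that is, $\mu_1<\varepsilon M$. So $p_1$ is bounded away from zero. The sequence $r_k$ is also bounded away from zero. Indeed, $r_{k+1}/r_k$ is eventually bounded below by a positive constant, and it exceeds one when $k$ is large and $r_k$ is small.

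Consequently $r_{k+1}=T(r_k)+O(\chi^k)$. This gives $T(\Omega)=\Omega\subset(0,T(c)]$, with $|\zeta|\le Z$ on $\Omega$. The least point of $\Omega$ is $T(r)$ for some $r\in\Omega$, and necessarily $r\ge r^*$. It is therefore at least $T^2(c)$.

Finally, the first component of the gradient is multiplied at each step by $1-m/\beta=(M-m)/(M+my)$. Formula (1.11) follows because $p_1$ is bounded below and
$$2\sum_{j=k_0}^{k-1}\log y_j=\log(r_k/r_{k_0})=O(1).$$
The derivative of $D$ has the sign of $y-1$. ∎

## 1.5 From dimension two to dimension $d$

Lemma 5 does not yet exclude that a set of starting points of positive measure follows exceptional orbits of $T$. We exclude this when $T$ has a *non-repelling* cycle, meaning one whose multiplier has modulus at most one. The neutral case will be needed in Sect. 1.7.

We use the following theorem of Singer (1978) and Guckenheimer (1979); see Collet and Eckmann (1980, Sects. II.4 and II.5). Let a unimodal map have negative Schwarzian derivative, and let its endpoints map to a repelling fixed point. If it has a non-repelling cycle, that cycle attracts from at least one side, its open immediate basin contains the turning point, and almost every orbit converges to it.

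**Proposition 1.** *Assume (A), and let $T$ have a non-repelling cycle $\mathcal O\subset(0,\bar r)$. Then, for almost all $x_0$, the designs converge to the corresponding cycle on $\{m,M\}$. The rate is $R=R_{\max}e^{-\bar D}$, where $\bar D$ is the mean of $D(y)$ over $\mathcal O$.*

*Proof.* The formula for $R$ will follow from (1.11). Take $o\in\mathcal O$ and $\ell$ such that $T^\ell(o)=o$ and $(T^\ell)'(o)\ge0$. There is a small open interval $U$ whose closure shrinks to $\{o\}$ under iteration of $T^\ell$. Either $o\in U$ and $T^\ell(\overline U)\subset U$, or $(T^\ell)'(o)=1$ and $o$ is an endpoint of $U$. In the second case we take $U$ so small that $(T^\ell)'\ge\chi_0>\chi$ on it.

By the theorem just quoted, the open set $\mathcal B=\bigcup_{j\ge0}T^{-j}(U)$ contains $c$ and has full measure in $[0,\bar r]$. Put $\Lambda=I\setminus\mathcal B$. This set is compact, $T(\Lambda)\subset\Lambda$, and $T'\neq0$ on $\Lambda$.

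*Step 1: the case where $\Omega$ meets $\mathcal B$.* Then $r_k$ lies in a fixed compact subset of $U$ for arbitrarily large $k$. Also $r_{k+\ell}=T^\ell(r_k)+O(\chi^k)$. We claim that, for such a large $k$, all the points $r_{k+j\ell}$ remain in $U$.

This is clear in the first case. In the second, the endpoint other than $o$ is mapped inwards. The signed distances $d_j$ from $o$ satisfy $d_{j+1}\ge\chi_0d_j-O(\chi^{k+j})$, so $d_j\ge\chi_0^j\,(d_0-O(\chi^k))>0$. This proves the claim.

The limit set of $r_{k+j\ell}$ lies in $\overline U$ and is mapped onto itself by $T^\ell$. It is therefore $\{o\}$. It remains to treat $\Omega\subset\Lambda$.

*Step 2: derivatives on $\Lambda$.* No point $s\in\Lambda$ has a negative Lyapunov exponent. Otherwise a neighbourhood of $s$ would contract onto the orbit of $s$. That neighbourhood meets $\mathcal B$, so this orbit would converge to $\mathcal O$. The cycle would then have a negative exponent, which would put $s$ in $\mathcal B$.

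It follows that, for each $\chi_1\in(0,1)$, we have $|(T^N)'|\ge\chi_1^N$ on $\Lambda$ for all large $N$. If not, a limit of empirical measures would be an invariant measure with $\int\log|T'|<0$, and Birkhoff's theorem would give a point with negative exponent.

Choose $\chi_1>\chi^{1/3}$, take $N$ large, and put $b=2\chi^{N/3}<1/4$. Near $\Lambda\times\{0\}$, the $N$th iterate of (1.8) has the form $(r,z)\mapsto(F(r,z),C(r,z)z)$, where

$$H:=F(\cdot,0)=T^N,\qquad |H'|\ge2b,\qquad \|C\|\le b^3 .$$

Let $L$ bound the first and second derivatives of $F$ and $C$ there. In the rest of the proof, indices count iterations of this map.

*Step 3: shadowing.* Fix a small $\alpha>0$ and then a much smaller $\nu>0$. Let $E$ be the closed set of points with $|z_0|\le\nu$ and $\operatorname{dist}(r_j,\Lambda)\le\nu$ for all $j\ge0$. On $E$ we have $|z_j|\le\nu b^{3j}$ and $|r_{j+1}-H(r_j)|\le L\nu b^{3j}$.

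Let $J_j$ be the closed interval with centre $r_j$ and radius $L\nu b^{3j-1}$. Then $H(J_j)\supset J_{j+1}$. Hence there is a point $s_0$ with $s_j:=H^j(s_0)\in J_j$ for all $j$. It is unique because $2b>b^3$, and so it depends continuously on the point of $E$.

*Step 4: a Lipschitz estimate.* We claim that two points of $E$ with $z_0=\tilde z_0$ satisfy

$$|r_0-\tilde r_0|\le4\,|s_0-\tilde s_0|.\tag{1.12}$$

This is an elementary instance of the regularity of stable holonomies; compare Pugh *et al.* (1997).

Put $\Delta_j=|r_j-\tilde r_j|$, with $\Delta_0>0$. Let $n\le\infty$ be the first index for which $\Delta_n\ge\alpha b^n$. We show by induction that $|z_j-\tilde z_j|\le\alpha b^j\Delta_j$ for $j<n$. Given this at $j$, the mean value theorem yields

$$\Delta_{j+1}=|H'(r_j)|\,\Delta_j\,(1+O(\alpha b^j))\ge\tfrac32b\,\Delta_j,\tag{1.13}$$

where the implied constant depends only on $L$ and $b$. Therefore
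$$|z_{j+1}-\tilde z_{j+1}|\le(b^3+2L\nu/\alpha)\,\alpha b^j\Delta_j\le\alpha b^{j+1}\Delta_{j+1},$$
which completes the induction. By (1.13), $n$ is finite.

For $j<n$, both $s_j$ and $\tilde s_j$ lie within $2\alpha b^j$ of $r_j$. So $|s_j-\tilde s_j|$ also obeys the equality in (1.13). For small $\alpha$, multiplying these relations gives
$$|s_n-\tilde s_n|\le2\,|s_0-\tilde s_0|\,\Delta_n/\Delta_0 .$$
On the other hand, $|s_n-\tilde s_n|\ge\Delta_n-2L\nu b^{3n-1}\ge\Delta_n/2$. This proves (1.12).

*Step 5: conclusion.* By (1.12), on each line $z_0=\text{const}$ the points of $E$ with $s_0\notin\mathcal B$ form a Lipschitz image of a null set. By Fubini's theorem, almost every point of $E$ has $s_0\in\mathcal B$, and its orbit converges to $\mathcal O$. Every regular orbit with $\Omega\subset\Lambda$ enters $E$. Lemma 1(i) completes the proof. ∎

## 1.6 The rate $1-\varepsilon$

Let $\xi_\pm$ be the designs on $\{m,M\}$ with $\zeta=\pm h$. In the original scale, their means and step-lengths are
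$$\mu_1=\tfrac12\,\varepsilon(m+M)(1\pm h),\qquad \gamma=\frac2{(m+M)(1\pm h)} .$$
By (1.3) they are the two zeros of $\Phi$ among designs on $\{m,M\}$, and by (1.7) the algorithm exchanges them. Both equal $\xi^*$ when $\varepsilon=\varepsilon_0$.

**Theorem 1.** *Let $d\ge2$ and $\varepsilon_0\le\varepsilon<1$. Assume that $\varepsilon\le5\varepsilon_0/4$ and $Z^2<W$. These two assumptions hold in each of the following cases:*

*(a) $\varepsilon\le9\varepsilon_0/8$ and $\varepsilon<\varepsilon_0/(1-W)$;*

*(b) $\varepsilon\le5\varepsilon_0/4$ and $W\ge1/4$, the latter being automatic if $\varrho\ge3+2\sqrt2$.*

*Then, for almost all starting points, the designs converge to the cycle $\{\xi_-,\xi_+\}$, and*
$$\lim_{k\to\infty}v_k=R=1-\varepsilon .$$

*Conversely, if $\min\{5\varepsilon_0/4,\ \varepsilon_0/(1-W)\}<\varepsilon<1$, almost no starting point converges to this cycle. For every $\varepsilon\in(\varepsilon_0,1)$, almost no starting point converges to $\xi^*$.*

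*Proof.* At $\zeta=\pm h$, formula (1.7) gives $S'(\zeta)=(\zeta-1)(3\zeta+1)/(1+\zeta)^2$. Hence

$$S'(h)\,S'(-h)=\frac{1-9h^2}{1-h^2}=9-\frac{8\varepsilon}{\varepsilon_0}.\tag{1.14}$$

The cycle is thus non-repelling for $T$ when $\varepsilon_0\le\varepsilon\le5\varepsilon_0/4$. Lemma 4(i) and Proposition 1 give convergence to it. By (1.2) and (1.5), $v=\delta+\varepsilon\Psi/\beta^2$. Since $\Psi$ vanishes on the cycle, $v_k\to\delta=1-\varepsilon$.

To verify (a) and (b), note that for $0\le x\le h$,
$$S(-x)\le x+\frac{2x(h^2-x^2)}{(1-x)^2}.$$
In case (a), $h\le1/3$, so $2x(h+x)\le(1-x)^2$ and $S(-x)\le h$. Thus $Z^2=h^2<W$.

In case (b), $h^2\le1/5$. With $x=0.4+s$ and $s\ge-0.4$,
$$(1-x)^2\left(\tfrac12-x\right)-2x\left(\tfrac15-x^2\right)=0.004+0.08s+(3.7+s)s^2\ge0.004+0.08s+3.3s^2>0 .$$
Thus $Z^2<1/4\le W$. If $\varrho\ge3+2\sqrt2$, then $\omega^2\ge1/2$, so $W\ge1/4$.

For the converse, use the coordinates $p_i/p_1$. The derivative along the cycle is triangular. Its multipliers are (1.14) and
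$$\left(\frac{h^2-\omega^2t_i^2}{\omega^2-h^2}\right)^2,\qquad 1<i<d .$$
One of them has modulus greater than one if $\varepsilon>5\varepsilon_0/4$ or $h^2>W$. Lemma 1(ii) applies. By (1.10), it also applies to $\xi^*$ when $h>0$. ∎

The range of convergence to the cycle is therefore exact when $W\ge1/4$, and exact apart from its endpoint when $W\le1/9$. For $1/9<W<1/4$, a gap may remain between the sufficient and the necessary conditions.

In case (b), the choice $\varepsilon=5mM/(m+M)^2$ gives $R=1-5\varepsilon_0/4<R_{\max}^{5/4}$, whatever the intermediate eigenvalues.

## 1.7 The threshold for improvement and non-existence of the rate

Beyond $5\varepsilon_0/4$ the cycle is unstable, but the improvement persists as long as orbits cannot return to $\xi^*$. Let $\hat r\in(0,c)$ be the second preimage of $r^*$ under $T$. The threshold $\varepsilon_*$ will be the solution of $T^2(c)=\hat r$.

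Part (ii) below adapts a phenomenon discovered by Hofbauer and Keller (1990) for quadratic maps of an interval. The use of Baire category to produce it follows Talebi (2020).

**Theorem 2.** *There is an absolute constant $\varrho_0$ with the following property. For each $\varrho\ge\varrho_0$ there is a number $\varepsilon_*\in(1.40\,\varepsilon_0,\,1.42\,\varepsilon_0)$ such that, for every $d\ge2$ and every spectrum with $M/m=\varrho$:*

*(i) if $\varepsilon_0<\varepsilon<\varepsilon_*$, then $\limsup R_k\le R'<R_{\max}$ for almost all starting points, where $R'$ depends only on $\varepsilon$ and $\varrho$;*

*(ii) every interval $(\varepsilon_*,\varepsilon')$ contains uncountably many $\varepsilon$ such that, for almost all starting points,*
$$\liminf_{k\to\infty}R_k<\limsup_{k\to\infty}R_k=R_{\max}.$$

*Proof. Step 1: the threshold and condition (A).* Put $\eta=4\varepsilon/\varepsilon_0$. Multiplying the coordinate $r$ by $(M-\varepsilon m)/(\delta m)$ turns (1.9) into
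$$T(r)=r\left(\frac{Y_0-Y_1r}{1+r}\right)^2,\qquad Y_0=\frac{\varepsilon\varrho-1}{\delta},\qquad Y_1=\frac{\delta\varrho}{\varrho-\varepsilon}.$$
The coefficients are analytic in $(\eta,1/\varrho)$. At $1/\varrho=0$ they equal $\eta-1$ and $1$.

We parametrize this limiting family by its turning point $c$. Direct calculation gives
$$\eta=\frac{(1+c)^2}{1-c},\qquad y(c)=\frac{2c}{1-c},\qquad T(c)=\frac{4c^3}{(1-c)^2},$$
$$y(T(c))=\frac{c(3-5c)}{4c^2-3c+1},\qquad \hat r^{-1/2}=\sqrt{\eta/2}+\sqrt{\eta/2-1}.$$
Restrict to $0.53\le c\le0.566$, so that $\eta$ runs from $4.98\ldots$ to $5.65\ldots$. On this range $y(T(c))$ is decreasing, and

$$y(T(c))>0.16,\qquad y(0)<5,\qquad y(c)>2.\tag{1.15}$$

Let $\Gamma=(T^2(c)/\hat r)^{1/2}=T(c)^{1/2}\,y(T(c))\,\hat r^{-1/2}$. Then
$$\frac{d\log\Gamma}{dc}=\frac5{2c}+\frac1{1-c}+\frac{d\eta/dc}{2\sqrt{\eta(\eta-2)}}-\frac5{3-5c}-\frac{8c-3}{4c^2-3c+1}<4.8+2.4+2.5-14<0 .$$
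At $c=0.565$ we have $\eta=5.630\ldots$ and $\Gamma=1.003\ldots$. At $c=0.566$ we have $\eta=5.650\ldots$ and $\Gamma=0.981\ldots$.

These strict inequalities persist on the same interval of $\eta$ for all $\varrho\ge\varrho_0$, if $\varrho_0\ge6$ is large enough. Thus $\Gamma$ decreases through $1$ at a unique value $\varepsilon_*$, which lies in the stated range.

By (1.15), the value of $\zeta$ at $T(c)$ is less than $\omega$. It is at least $Z$, by the definition of $Z$. Hence $Z<\omega$ and $\mathcal Y\subset[0.16,5]$. By Lemma 4(ii), condition (A) holds throughout this interval of $\eta$, for all intermediate eigenvalues.

*Step 2: proof of (i).* Theorem 1 covers $\eta\le5$. For $5\varepsilon_0/4<\varepsilon<\varepsilon_*$ we have $T^2(c)>\hat r$. The repelling point $r^*$ is then its own only preimage in $[T^2(c),T(c)]$. So there is $\alpha=\alpha(\varepsilon,\varrho)>0$ such that, on this interval,
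$$|T(r)-r^*|>\min(|r-r^*|,\alpha)\qquad(r\ne r^*).$$

By Lemma 5, a regular orbit enters $(r^*-\alpha,r^*+\alpha)$ from outside only finitely often. If it eventually stays inside, then $\Omega=\{r^*\}$, since otherwise the point of $\Omega$ farthest from $r^*$ would be mapped farther away. By the last assertion of Theorem 1, this occurs for almost no starting point.

If the orbit eventually stays outside, $\liminf D(y_k)$ is bounded below by a positive number depending only on $\varepsilon$ and $\varrho$. Now (1.11) proves (i).

*Step 3: itineraries.* Let $J=[\varepsilon_*,\varepsilon']$, shortened if necessary to lie in the range of Step 1. For $\varepsilon\in J$ we claim:

$$r^*\text{ is the only point whose whole orbit lies in }[c,\bar r].\tag{1.16}$$

Indeed, $T$ decreases on $[c,\bar r]$, so such an orbit converges to a fixed point or a two-cycle in that interval. A two-cycle has $yy'=1$, hence $\zeta'=-\zeta$, and so $\zeta=\pm h$ by (1.7). Its multiplier (1.14) is negative, so it does not lie in $[c,\bar r]$. The orbit therefore converges to the repelling point $r^*$ and must land on it. Injectivity of $T$ on $[c,\bar r]$ gives (1.16).

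Code a point by $0$, $\mathsf C$ or $1$ according as it lies below, at or above $c$. Let $K(\varepsilon)$ be the itinerary of $T(c)$. Sequences are compared at their first difference. The order is $0<\mathsf C<1$ if the common prefix is *even*, meaning that it contains an even number of ones, and is reversed otherwise. Itineraries are non-decreasing functions of the point.

We use the intermediate value theorem of Milnor and Thurston (1988); see Collet and Eckmann (1980, Sect. III.1). In a $C^1$-continuous family of unimodal maps, a sequence that dominates its shifts and lies between the values of $K$ at two parameters is the value of $K$ at some parameter between them.

We have $K(\varepsilon_*)=101^\infty$. At $\varepsilon'$ we have $T^2(c)<\hat r$, so $T^3(c)<r^*$. By (1.16), $K(\varepsilon')>101^\infty$. Fix an even $n\ge2$ so large that all sequences beginning with $101^n0$ lie strictly between these two.

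Let $\mathcal K$ consist of the sequences of zeros and ones that begin with $101^n0$, end in $1^\infty$, and strictly exceed all their proper shifts. It contains $101^n01^\infty$. We need the following closure property:

$$\varepsilon_i\to\varepsilon\text{ in }J,\quad K(\varepsilon_i)\in\mathcal K,\quad K(\varepsilon_i)\to K\quad\Longrightarrow\quad K(\varepsilon)=K.\tag{1.17}$$

To prove it, note that at $\varepsilon_i$ the orbit of $c$ lands on $r^*$, by (1.16). Hence $c$ is not periodic at $\varepsilon$, for otherwise it would converge to an attracting cycle at all nearby parameters. Each symbol of $K(\cdot)$ is therefore constant near $\varepsilon$, which gives (1.17).

For $K\in\mathcal K$, let $\varepsilon(K)$ be the largest parameter in $J$ with itinerary $K$. It exists by the intermediate value theorem and (1.17). The same theorem shows that $\varepsilon(K)$ increases strictly with $K$. By (1.17), $\varepsilon(K')\to\varepsilon(K)$ whenever $K'\to K$ from above within $\mathcal K$. Let $X$ be the closure of $\{\varepsilon(K):K\in\mathcal K\}$.

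*Step 4: parameters in $X$ with non-repelling cycles.* Take $K=\mathsf B1^\infty\in\mathcal K$, where the word $\mathsf B$ ends in $0$. Choose $j\ge|\mathsf B|$ with $\mathsf B1^j$ odd, and any $l\ge1$. Put
$$\mathsf A=\mathsf B\,1^j(01)^l1^{n'},\qquad K_i=\mathsf A^i1^\infty\quad(i\ge1),$$
where $n'\in\{n,n+1\}$ makes $\mathsf A$ even. Then $K_i>K$.

We check that $K_i\in\mathcal K$. Shifts beginning with $0$ or $11$ are smaller than $K_i$. The proper shifts beginning with $10$ are of three kinds.

- A shift starting at a later copy of $\mathsf A$ is $\mathsf A^{i'}1^\infty$ with $i'<i$. It is smaller because $\mathsf A$ is even and $11<10$.
- A shift starting strictly inside a copy of $\mathsf B$ agrees with a proper shift of $K$ for $|\mathsf B|$ symbols. The comparison with $K$ is decided within these symbols, so it is smaller.
- Any other such shift begins with $1010$ or $101^{n+1}$. Both are smaller than $101^n0$.

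Let $\hat\varepsilon\in X$ be a limit point of $\varepsilon(K_i)$ as $i\to\infty$. By (1.17), $K(\hat\varepsilon)=\mathsf A^\infty$. At this parameter, the points with itinerary $\mathsf A^\infty$ form an interval that $T^{|\mathsf A|}$ maps increasingly into itself. The orbit of $T(c)$ under $T^{|\mathsf A|}$ is therefore monotone. It is strictly monotone, because $c$ is the only preimage of $T(c)$ and is not periodic. Its limit thus belongs to a non-repelling cycle.

By Proposition 1, at $\hat\varepsilon$ almost all starting points have $R=R_{\max}e^{-\bar D}$. Here $\bar D$ is also the limiting mean of $D(y)$ along the orbit of $c$.

As $j\to\infty$, we have $K_i\to K$ from above, uniformly in $i$ and $l$. Hence $X$ has no isolated points, and $\hat\varepsilon\to\varepsilon(K)$. We now make two choices of $l$.

- *Slow cycles: $l=1$.* All but a bounded number of symbols of $\mathsf A$ belong to the run $1^j$. By (1.16) and compactness, a point whose itinerary begins with many ones is close to $r^*$, uniformly for $\varepsilon\in J$. Also $D(y)$ is uniformly bounded along the orbit of $c$, by (1.15). Thus $\bar D\to0$ as $j\to\infty$.
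- *Fast cycles: $l=j^2$.* For large $j$, more than a third of the symbols of $\mathsf A$ are zeros. At the corresponding points $y>y(c)>2$. Thus $\bar D\ge D(2)/3$.

*Step 5: proof of (ii).* Let $\Pi$ be a probability measure on starting points equivalent to Lebesgue measure. For $N\ge1$, consider the events
$$E_N=\{R_k>R_{\max}-1/N\ \text{for some }k\ge N\},$$
$$F_N=\{R_k<R_{\max}e^{-D(2)/4}\ \text{for some }k\ge N\}.$$

Each $R_k$ is continuous in $\varepsilon$ when $g_0\neq0$. By Fatou's lemma, the sets
$$\{\varepsilon\in X:\Pi(E_N)>1-1/N\},\qquad\{\varepsilon\in X:\Pi(F_N)>1-1/N\}$$
are open in $X$. They are dense, by the slow and fast cycles of Step 4 respectively. Since $X$ is non-empty, compact and perfect, Baire's theorem shows that the intersection of all these sets is uncountable.

Take $\varepsilon$ in this intersection. Both sequences of events decrease with $N$, so every $E_N$ and $F_N$ has probability one. For almost all starting points, therefore,
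$$\limsup R_k\ge R_{\max},\qquad \liminf R_k\le R_{\max}e^{-D(2)/4}.$$
Finally, (1.11) gives $\limsup R_k\le R_{\max}$. ∎

For $\varrho\ge\varrho_0$, the proofs also show that (A) holds on the whole of $[\varepsilon_0,1.41\,\varepsilon_0]$. Whenever $T$ has a non-repelling cycle in this range, Proposition 1 gives the rate for almost all starting points. That rate depends neither on $d$ nor on the intermediate eigenvalues.

## References

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, **11**, 1–16.

Chehab, J.-P., Kemlin, G., Raydan, M., and Saad, Y. (2026). Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145.

Collet, P. and Eckmann, J.-P. (1980). *Iterated Maps on the Interval as Dynamical Systems*. Birkhäuser, Boston.

van den Doel, K. and Ascher, U. (2012). The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, **51**, 560–581.

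Guckenheimer, J. (1979). Sensitive dependence to initial conditions for one dimensional maps. *Comm. Math. Phys.*, **70**, 133–160.

Haycroft, R., Pronzato, L., Wynn, H., and Zhigljavsky, A. (2009). Studying convergence of gradient algorithms via optimal experimental design theory. In *Optimal Design and Related Areas in Optimization and Statistics*, pages 13–37. Springer, New York.

Hofbauer, F. and Keller, G. (1990). Quadratic maps without asymptotic measure. *Comm. Math. Phys.*, **127**, 319–337.

MacDonald, L., Murray, R., and Tappenden, R. (2024). On a family of relaxed gradient descent methods for quadratic minimization. arXiv:2404.19255.

Milnor, J. and Thurston, W. (1988). On iterated maps of the interval. In *Dynamical Systems*, Lecture Notes in Math. 1342, pages 465–563. Springer, Berlin.

Pronzato, L., Wynn, H., and Zhigljavsky, A. (2000). *Dynamical Search*. Chapman & Hall/CRC, Boca Raton.

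Pronzato, L., Wynn, H., and Zhigljavsky, A. (2006). Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.*, **107**, 409–438.

Pugh, C., Shub, M., and Wilkinson, A. (1997). Hölder foliations. *Duke Math. J.*, **86**, 517–546.

Raydan, M. and Svaiter, B. (2002). Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.*, **21**, 155–167.

Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.*, **35**, 260–267.

Talebi, A. (2020). Non-statistical rational maps. arXiv:2003.02185.

Yu, T. (2023). The essential best and average rate of convergence of the exact line search gradient descent method. arXiv:2305.09140.
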